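# Keeping the quasi-Monte Carlo gain in approximate Bayesian computation as the threshold vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchholz and Chopin showed that QMC (quasi-Monte Carlo) lowers the variance of ABC (approximate Bayesian computation), and observed that the gain fades as the threshold $\epsilon$ goes to zero. We ask whether any point set avoids this. A scrambled net on all $s$ inputs of the simulator does not: its gain disappears once $N\epsilon^s\to0$. A deliberately uneven point set does, provided the summary depends on the parameter in a non-degenerate way. It reuses each noise vector on a fine grid of parameters. With about $A$ accepted simulations, its mean squared error is $O(A^{-\gamma})$ for an explicit $\gamma>1$, uniformly in $\epsilon$. Plain reject-ABC then beats its classical rate of convergence in every dimension. We prove matching lower bounds over all point sets for the normalizing constant and, when the summary is scalar, for the posterior mean.

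## 1 Introduction

ABC, which goes back to Tavaré et al. (1997), runs a simulator $N$ times and keeps the runs whose $k$-dimensional summary falls within $\epsilon$ of the observed one. With independent runs the variance is of order $1/(N\epsilon^k)$ and the bias of order $\epsilon^2$. The best mean squared error (MSE) is therefore of order $N^{-4/(k+4)}$ (Barber et al., 2015).

Buchholz and Chopin (2019) generate the parameters by QMC and the simulator noise by Monte Carlo, with $M$ noise draws per parameter. If $b(\theta)$ is the acceptance probability, this removes a term of order $b(\theta)^2$ from a variance of order $b(\theta)$. Accordingly, the gain declines with $\epsilon$ in their non-sequential experiments. Ben Abdellah et al. (2021) met the same effect in kernel density estimation, where $k=1$, although they control all $s$ inputs. Their bounds beat the Monte Carlo rate for $s<3$ with low discrepancy points, and for $s<5$ with stratification.

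Other approaches change the algorithm. One may integrate out an input exactly before applying QMC (Griewank et al., 2018; L'Ecuyer et al., 2022). One may also fix the noise and solve for the parameters that match the data (Neal, 2012; Meeds and Welling, 2015). These methods need a tractable conditional law, or a search that depends on the data.

In this paper the algorithm stays as it is, and we ask which point set is best. The answer transposes the scheme of Buchholz and Chopin: use $M$ parameters per noise draw, and balance the noise draws. This imitates exact preintegration using nothing but accept–reject decisions. Anisotropic point sets, and Fourier proofs of their optimality, are known for the discrepancy of planar convex sets (Brandolini and Travaglini, 2022; Beretti, 2024; see also Bilyk and Mastrianni, 2022). We adapt that strategy to shrinking tubes of any dimension and codimension.

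Section 2 fixes the setting. Section 3 locates the threshold at which scrambled nets stop helping. Section 4 introduces the new point sets, and Section 5 proves that they are optimal. Section 6 gives examples and Section 7 discusses the scope of the results. Proofs are in the Appendix.

## 2 Approximate Bayesian computation

### 2.1 Reject-ABC on a point set

One run, including the draw of the parameter, is a function of a uniform vector
$$x=(u,v)\in[0,1]^k\times[0,1]^m,\qquad k,m\ge1,\qquad s=k+m.$$
Let $S(x)\in\mathbb R^k$ be the simulated summary minus the observed one. With one summary per parameter, $u$ generates the parameter and $v$ is the noise. In general $u$ may be any block of $k$ inputs. We call $v$ the *seed*.

A *design* is a random measure $\mu=\sum_i\omega_i\delta_{x_i}$ with at most $N$ atoms and weights $\omega_i\ge0$. Its law may depend on $\epsilon$, but not on $S$. For a function $g$, put
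$$f_\epsilon=g\,\mathbf 1\{|S|\le\epsilon\},\qquad Z_\epsilon(g)=\int f_\epsilon\,dx,\qquad \hat Z_N(g)=\int f_\epsilon\,d\mu .$$
Let $w\ge 0$ be the ratio of prior to proposal density. The normalizing constant is $Z_\epsilon(w)$. The ABC posterior expectation of a bounded function $\phi$, and its estimate, are
$$\phi_\epsilon=\frac{Z_\epsilon(w\phi)}{Z_\epsilon(w)},\qquad \hat\phi_N=\frac{\hat Z_N(w\phi)}{\hat Z_N(w)}\qquad(0/0=0).$$
Reject-ABC corresponds to $w=1$ and equal weights $\omega_i$.

We write $V$ for the volume of the unit ball of $\mathbb R^k$. The number of accepted runs is of order
$$A=N\epsilon^k .$$

### 2.2 Regular models

Fix an integer $r\ge1$ and a constant $\Lambda\ge1$. We write $(S,g)\in\mathcal C_r$ if the following hold.

1. $S$ is $C^{r+1}$ and $g$ is $C^r$. The partial derivatives of $S$ of orders $1,\dots,r+1$, and those of $g$ of orders $0,\dots,r$, are bounded by $\Lambda$.
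2. $|\det\partial_uS|\ge1/\Lambda$ on $\{|S|<1/\Lambda\}$.
3. On $\{|S|<1/\Lambda\}$, $g$ vanishes whenever $u$ is at distance less than $1/\Lambda$ from the boundary of $[0,1]^k$.

Condition 2 says that, for a fixed seed, the summary locally identifies $u$. Several roots of $S(\cdot,v)$ are allowed. Condition 3 holds if the prior vanishes near the boundary, or if parameters near the boundary cannot fit the data.

Throughout, $\epsilon\le1/(4\Lambda)$. The letters $c,C$ denote positive constants that do not depend on $N$ or $\epsilon$. Unless a model is fixed, they are uniform over $\mathcal C_r$.

## 3 Quasi-Monte Carlo

### 3.1 Scrambled nets

Consider a net of $N$ points in base $b$ with quality parameter $t$, so that every $b$-adic box of volume $b^t/N$ holds $b^t$ points. Apply nested uniform scrambling to it.

Let $E_j^{l}$ average coordinate $j$ over $b$-adic intervals of length $b^{-l}$, with $E_j^{-1}=0$. For $f\in L^2$ and $\ell\in\mathbb N_0^s$, set
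$$\sigma_\ell^2=\Big\|\prod_j(E_j^{\ell_j}-E_j^{\ell_j-1})f\Big\|_2^2,\qquad\text{so that}\qquad\sum_\ell\sigma_\ell^2=\|f\|_2^2 .$$
For two points $x_i,x_{i'}$, let $I_j(l)$ indicate that their $j$th coordinates share their first $l$ digits. Owen (1997, 1998) proved that
$$\mathbb E[f(x_i)f(x_{i'})]=\sum_\ell\rho_\ell(i,i')\sigma_\ell^2,\qquad \rho_\ell(i,i')=\prod_{j:\ell_j>0}\frac{bI_j(\ell_j)-I_j(\ell_j-1)}{b-1},\tag{1}$$
$$N\operatorname{Var}\Big[\frac1N\sum_if(x_i)\Big]=\sum_{\ell\ne0}\Gamma_\ell\sigma_\ell^2,\qquad\Gamma_\ell=\frac1N\sum_{i,i'}\rho_\ell(i,i').\tag{2}$$
He also proved that, for $\ell\neq0$, one has $0\le\Gamma_\ell\le b^t\{(b+1)/(b-1)\}^s$, and $\Gamma_\ell=0$ if $\sum_j\ell_j\le\log_bN-t$. In particular the variance is $o(1/N)$ for fixed $f$. We keep $b$ and $t$ fixed.

### 3.2 The threshold at which nets stop helping

**Theorem 1.** *Fix $(S,g)\in\mathcal C_1$, with $g$ not identically zero on $\{S=0\}$. Let $\mathcal R$ be the variance of $\hat Z_N(g)$ under a scrambled net on all $s$ inputs, divided by its Monte Carlo variance. Let $\epsilon\to0$ and $N\to\infty$.*

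*(a) One has $\mathcal R\le C(N\epsilon^s)^{-1/s}$.*

*(b) Suppose that, for almost every $v$, none of the $s$ vectors $\partial_jS$ vanishes at a root of $S(\cdot,v)$. If $N\epsilon^s\to0$, then $\liminf\mathcal R\ge1$. If also $t=0$, then $\mathcal R\to1$.*

The hypothesis in (b) says that every input affects the summary. When $m\ge5$, the usual threshold $\epsilon\asymp N^{-1/(k+4)}$ falls under (b), so nets do not even gain a constant factor. If the bias has exact order $\epsilon^2$, no other threshold lets them improve on the rate $N^{-4/(k+4)}$.

## 4 Improved ABC via combs

A *comb* consists of seeds $v_1,\dots,v_n$ and, for each seed, a *tooth* of points $(u,v_i)$ with one value of $u$ in each cell of a cubic grid. A tooth is *shifted* if all its cells use the same uniform offset, and *stratified* if the offsets are independent. Different teeth are randomized independently.

The mesh will be of order $\epsilon$ or smaller. Each tooth then gives a useful estimate of
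$$h_\epsilon(v)=\int f_\epsilon(u,v)\,du .$$
Unlike $f_\epsilon$, the function $\epsilon^{-k}h_\epsilon$ has a bounded limit as $\epsilon\to0$. Balancing the seeds therefore remains effective.

### 4.1 Combs built on mixed sequences

The first result needs no smoothness in the seed, and allows an unbounded number of random variates. In this subsection $v=(v',v'')$, where $v'$ is uniform on $[0,1]^m$ and $v''$ is independent of $v'$ with an arbitrary law. The $v_i'$ form a scrambled net and the $v_i''$ are i.i.d. Each tooth has $M=K^k$ points, and all $N=nM$ points have weight $1/N$.

Assume that $S$ and $g$ are measurable. For every $v$, let $S(\cdot,v)$ be $C^1$ and $\Lambda$-bi-Lipschitz, and let $g(\cdot,v)$ be $\Lambda$-Lipschitz and bounded by $\Lambda$. Assume that almost surely $S(\cdot,v)$ has no root on the boundary. Let $G(v)$ and $J(v)$ be the values of $g$ and $1/|\det\partial_uS|$ at the root, both zero if there is none. Suppose $\mathbb E[G^2J]>0$.

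**Proposition 1.** *Let $n\to\infty$, $\epsilon\to0$ and $VM\epsilon^k\to a\in(0,\infty)$. Let $\mathcal R$ be the variance of $\hat Z_N(g)$ under the comb, divided by its Monte Carlo variance.*

*(a) Suppose that the teeth are shifted, and that almost surely each has at most one accepted point, as happens when $2\Lambda\epsilon K<1$. Then*
$$\mathcal R\to1-a\,\frac{\mathbb E\big[\mathbb E[GJ\mid v']^2\big]}{\mathbb E[G^2J]} .$$

*(b) If the teeth are stratified and $v=v'$, then $\limsup\mathcal R\le Ca^{-1/k}$, with $C$ independent of $a$.*

Both statements hold however slowly $A$ tends to infinity. In (b) the variance reduction can be made as large as desired.

### 4.2 Improved estimation of the normalizing constant

Smoothness in the seed turns this gain into a better rate. Put
$$\kappa=\frac{2rk}{k+1},\qquad\gamma=\frac{m+2r}{m+\kappa}>1 .$$

**Theorem 2.** *There is a constant $A_0$ such that, whenever $A\ge A_0$, some comb with at most $N$ points, all of the same weight, satisfies*
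$$\mathbb E\hat Z_N(g)=Z_\epsilon(g),\qquad\operatorname{Var}\hat Z_N(g)\le C\epsilon^{2k}A^{-\gamma}\qquad\text{for all }(S,g)\in\mathcal C_r .$$

The comb has about $A^{m/(m+\kappa)}$ seeds and depends only on $k,m,r,N,\epsilon$. The runs can thus be made in parallel, before the data are seen.

### 4.3 Improved estimation of posterior expectations

We use the ratio argument of Agapiou et al. (2017). One has $|\hat\phi_N|\le\|\phi\|_\infty$ and
$$Z_\epsilon(w)(\hat\phi_N-\phi_\epsilon)=\hat Z_N(w\phi)-Z_\epsilon(w\phi)-\hat\phi_N\{\hat Z_N(w)-Z_\epsilon(w)\}.$$
Suppose that $(S,w)$ and $(S,w\phi)$ lie in $\mathcal C_r$, and that $Z_\epsilon(w)\ge c\epsilon^k$. Theorem 2 then gives
$$\mathbb E(\hat\phi_N-\phi_\epsilon)^2\le C(1+\|\phi\|_\infty^2)A^{-\gamma}.\tag{3}$$

## 5 Optimality

### 5.1 Lower bounds for a given threshold

**Theorem 3.** *Let $1\le A\le\epsilon^{-(m+\kappa)}$, and consider any design. The following hold when $\Lambda$ exceeds a constant depending only on $k,m,r$ and the prior.*

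*(a) Let $w(u,v)=p(u)$, where $p$ is a $C^r$ probability density vanishing near the boundary of $[0,1]^k$. There is an $S$ with $(S,w)\in\mathcal C_r$ and*
$$\mathbb E\{\hat Z_N(w)-Z_\epsilon(w)\}^2\ge c\,\epsilon^{2k}A^{-\gamma}.$$

*(b) Let $k=1$, $w=1$ and $\phi(u,v)=u$. Let $T$ be any estimator computed from the design and the accept–reject decisions. There is an $S$ with $(S,1),(S,\phi)\in\mathcal C_r$, $Z_\epsilon(1)\ge\epsilon$ and*
$$\mathbb E(T-\phi_\epsilon)^2\ge cA^{-\gamma}.$$

This range of $A$ contains the whole regime $A\ge1$, $N\epsilon^s\le1$.

### 5.2 The optimal rate of convergence

For $r\ge2$, the limit $Z_*(g)=\lim_{\epsilon\to0}Z_\epsilon(g)/(V\epsilon^k)$ exists, by Lemma 1 below. Here $Z_*(w)$ is the marginal density of the observed summary, and $\phi_*=Z_*(w\phi)/Z_*(w)$ is the posterior expectation given that summary.

**Corollary 1.** *Let $r\ge2$ and*
$$\beta=\frac{4\gamma}{4+k\gamma}>\frac4{k+4}.$$
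*Take the comb of Theorem 2 with $\epsilon=N^{-\beta/4}$. Then $\hat Z_N(w)/(V\epsilon^k)$ estimates $Z_*(w)$ with MSE $O(N^{-\beta})$, uniformly over $(S,w)\in\mathcal C_r$. So does $\hat\phi_N$ for $\phi_*$, if also $(S,w\phi)\in\mathcal C_r$ and $Z_*(w)\ge c$.*

*In the two settings of Theorem 3, with $Z_*(1)\ge1/2$ in the second, every choice of threshold and design has worst-case MSE at least $cN^{-\beta}$ for these targets.*

### 5.3 The role of orientation

A comb exploits the knowledge that the $u$-directions cross the acceptance region. On average over all orientations, no design gains anything.

**Proposition 2.** *Let $g=1$ and $S(x)=Bx-y$, where the $k\times s$ matrix $B$ has i.i.d. standard normal entries. For any designs whose weights sum to one, as $N\epsilon^s\to0$,*
$$\mathbb E\int_{\mathbb R^k}\{\hat Z_N(1)-Z_\epsilon(1)\}^2\,dy\ge(1-o(1))\frac{V\epsilon^k}{N}.$$
*For Monte Carlo, the left side is at most $V\epsilon^k/N$.*

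## 6 Examples

### 6.1 Toy model

Consider the one-dimensional toy model used by Buchholz and Chopin. Here $\theta=20u-10$ and $S=\theta+\sigma z$, where $z$ is standard normal and $\sigma^2$ is $0.1$ or $0.001$ with equal probability. The posterior mean is zero, so its error is governed by $g=\theta$. With QMC on $\theta$ alone, the variance ratio tends to 1 as $\epsilon\to0$.

Now use shifted teeth with $M=10/\epsilon$, so that $a=20$. Almost surely each tooth has at most one accepted point. Outside the event $|\sigma z|\ge10$, whose probability is below $e^{-500}$, we have $J=1/20$ and $G=-\sigma z$.

If the net generates $z$ but not $\sigma$, Proposition 1(a) gives, up to that negligible event,
$$\lim\mathcal R=1-\frac{(\mathbb E\sigma)^2}{\mathbb E\sigma^2}=\frac{81}{202}\approx0.40 .$$
If the net generates both, the limit is 0.

### 6.2 Rates with five noise variables

The table gives the exponent of $1/N$ in the MSE for $m=5$, at the best threshold.

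| | Monte Carlo or scrambled net | Comb, $r=2$ | Comb, $r=5$ | Comb, $r\to\infty$ |
|---|---|---|---|---|
| $k=1$ | $4/5$ | $36/37$ | $12/11$ | $4/3$ |
| $k=2$ | $2/3$ | $54/73$ | $18/23$ | $6/7$ |

For a scalar summary, reject-ABC on a comb has MSE $o(1/N)$ as soon as $r\ge2$ and $2r>m$.

## 7 Conclusion

The loss of the QMC gain at small thresholds comes from the choice of point set. Scrambled nets suffer from it even when they drive the whole simulator. Combs do not, and they attain the optimal rate.

The results have three limits. First, they require a summary that varies smoothly with some block of inputs, which excludes purely discrete simulators. Second, the lower bounds concern accept–reject estimators on point sets fixed in advance, and say nothing about adaptive searches, smooth kernels or regression adjustments. Third, for $k\ge2$ we prove optimality for the normalizing constant only. Whether (3) is also sharp in that case is left open.

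## 8 Appendix

### 8.1 Two lemmas

**Lemma 1.** *Let $(S,g)\in\mathcal C_r$.*

*(a) For every $v$ and every Borel set $D\subset\{|y|<1/\Lambda\}$, one has $\operatorname{vol}\{u:S(u,v)\in D\}\le C\operatorname{vol}(D)$.*

*(b) Extend $f_\epsilon(\cdot,v)$ by zero, and cut $\mathbb R^k$ into cubes of side $\delta$. The squared $L^2$ distance from $f_\epsilon(\cdot,v)$ to its cell averages is at most $C\delta\epsilon^{k-1}$. The same bound holds for $f_\epsilon$ and a partition of $[0,1]^s$ into cubes of side $\delta$.*

*(c) On each cube of side $1/H$ in $[0,1]^m$, the function $h_\epsilon$ is uniformly within $C\epsilon^kH^{-r}$ of a polynomial of degree less than $r$.*

*(d) If $r\ge2$, then $Z_*(g)$ exists and $|Z_\epsilon(g)/(V\epsilon^k)-Z_*(g)|\le C\epsilon^2$.*

*Proof.* (a) Where $|S|<1/\Lambda$, the least singular value of $\partial_uS$ is at least some $c_0>0$. Cut $[0,1]^k$ into a bounded number of cubes on which $\partial_uS$ varies by at most $c_0/2$. On each cube that meets $\{|S(\cdot,v)|<1/\Lambda\}$, we have $|S(u,v)-S(u',v)|\ge c_0|u-u'|/2$. The inverse map is therefore Lipschitz there, which gives the bound.

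(b) We count boundary cells, as in He and Wang (2015). If $\delta\ge c\epsilon$, it suffices to note that the squared norm is at most $C\epsilon^k$, by (a). Otherwise, for $c$ small, $S$ varies by at most $C\delta\le\epsilon$ on a cell. By condition 3, $f_\epsilon$ vanishes on cells that leave the unit cube. Cells containing both accepted and rejected points lie in $\{\,||S|-\epsilon|\le C\delta\}$, which has volume at most $C\delta\epsilon^{k-1}$ by (a). Fully accepted cells contribute at most $C\delta^2\epsilon^k$. Integrating (a) over $v$ gives the same volume bounds in $[0,1]^s$.

(c) Let $0\le F\le1$ be smooth and supported in $\{|y|\le2\epsilon\}$. With $W_j=(\partial_uS)^{-1}\partial_{v_j}S$, we have $\partial_{v_j}(F\circ S)=W_j\cdot\nabla_u(F\circ S)$. Condition 3 lets us integrate by parts without boundary terms:
$$\partial_{v_j}\int gF(S)\,du=\int\{\partial_{v_j}g-\operatorname{div}_u(gW_j)\}F(S)\,du .$$
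The expression in braces again satisfies condition 3, and $g$ and $W_j$ are $C^r$. So we may iterate $r$ times. By (a), all derivatives of $\int gF(S)\,du$ up to order $r$ are bounded by $C\epsilon^k$, with $C$ independent of $F$.

Apply Taylor's theorem on the cube. Then let $F$ tend pointwise to the indicator of the closed $\epsilon$-ball, along a subsequence on which the Taylor coefficients converge.

(d) For smooth $F$ compactly supported in $\{|y|<1/\Lambda\}$, the same argument gives
$$\int g\,(\partial_jF)(S)\,dx=-\int\operatorname{div}_u\{g(\partial_uS)^{-1}e_j\}F(S)\,dx .$$
Using this up to twice, and then (a), we get $|\int g\,(\partial^\alpha F)(S)\,dx|\le C\|F\|_1$ for $|\alpha|\le2$. So on that ball the image of $g\,dx$ under $S$ has a density whose weak derivatives up to order two are bounded by $C$. Its value at zero is $Z_*(g)$. Averaging over the $\epsilon$-ball cancels the linear term. $\square$

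The next lemma gives a stochastic quadrature formula in the sense of Haber (1969), with nearly equal weights.

**Lemma 2.** *For some $n_0=n_0(m,r)$, there is a random rule $Qf=\sum_{i=1}^{n_0}\alpha_if(v_i)$ on $[0,1]^m$ that is unbiased for bounded $f$, is exact on polynomials of degree less than $r$, and has $1/(2n_0)\le\alpha_i\le2/n_0$.*

*Proof.* Let $e(v)$ be a column vector listing an orthonormal basis of those polynomials. Let $P$ and $P'$ be the averages over two independent stratified samples of mesh $1/L$. Deterministically, $Pe=\int e+O(1/L)$ and $P(ee^\top)=I+O(1/L)$, and likewise for $P'$. For $L$ large, set
$$Q_1f=Pf+\Big(\int e-Pe\Big)^{\!\top}\{P'(ee^\top)\}^{-1}P'(ef).$$
This control variate rule is unbiased given $P'$, and it is exact on the span of $e$. Define $Q_2$ by exchanging $P$ and $P'$. Then $Q=(Q_1+Q_2)/2$ has $n_0=2L^m$ weights, each equal to $\{1+O(1/L)\}/n_0$. Fix $L$ large enough. $\square$

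### 8.2 Proofs of main results

#### 8.2.1 Proof of Theorem 1

Write $f=f_\epsilon$, and take a root $(u_0,v_0)$ of $S$ at which $g\ne0$. By condition 3, $u_0$ is interior. By the implicit function theorem, $S(\cdot,v)$ has a root near $u_0$ for every $v$ near $v_0$. A ball of radius $c\epsilon$ around that root is accepted. With Lemma 1(a), this gives $\|f\|_2^2\asymp\epsilon^k$. Since $Z_\epsilon(g)^2=O(\epsilon^{2k})$, the Monte Carlo variance is asymptotic to $\|f\|_2^2/N$.

(a) Let $l=\lfloor(\log_bN-t)/s\rfloor$. Then $\Gamma_\ell=0$ for all nonzero $\ell$ with $\max_j\ell_j\le l$. By (2) and Lemma 1(b),
$$N\operatorname{Var}\hat Z_N(g)\le C\|f-E_1^l\cdots E_s^lf\|_2^2\le CN^{-1/s}\epsilon^{k-1}.$$

(b) Choose $\delta=b^{-l}$ with $\epsilon/\delta\to0$ and $N\delta^s\to0$. We first show that
$$\|E_j^lf\|_2^2=o(\epsilon^k)\qquad\text{for each }j.\tag{4}$$
Put $\eta=\max(\sqrt\delta,\sqrt{\epsilon/\delta})$, and split $f=f'+f''$ with $f'=f\,\mathbf 1\{|\partial_jS|\le\eta\}$.

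The compact sets $\{v:\exists u,\ |S|\le\epsilon,\ |\partial_jS|\le\eta\}$ shrink to a null set as $\epsilon,\eta\to0$. Hence $\|f'\|_2^2=o(\epsilon^k)$ by Lemma 1(a).

Next take a segment of length $\delta$ in direction $j$ that contains a point where $|\partial_jS|>\eta$. Along it, $\partial_jS$ varies by at most $C\delta\le\eta/2$. Its accepted part therefore has length at most $4\epsilon/\eta$. By Cauchy–Schwarz,
$$\|E_j^lf''\|_2^2\le\frac{4\epsilon}{\eta\delta}\|f\|_2^2=o(\epsilon^k).$$
This proves (4).

Let $\mathcal H=\{\ell:\min_j\ell_j>l\}$. By (4), $\sum_{\ell\notin\mathcal H}\sigma_\ell^2=o(\epsilon^k)$. Write $i\sim i'$ if $i\ne i'$ and the two points share a $b$-adic cube of side $\delta$. Scrambling preserves this relation. Since eventually $\delta^s\le b^t/N$, each point has at most $b^t-1$ such neighbours.

For $\ell\in\mathcal H$, the coefficient $\rho_\ell(i,i')$ vanishes unless $i=i'$ or $i\sim i'$. Also $|\rho_\ell|\le1$, and the $\Gamma_\ell$ are bounded. So (1) and (2) give
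$$N\operatorname{Var}\hat Z_N(g)=\|f\|_2^2+\frac1N\sum_{i\sim i'}\mathbb E[f(x_i)f(x_{i'})]+o(\epsilon^k).$$
For neighbours,
$$g(x_i)g(x_{i'})\ge-\tfrac14\{g(x_i)-g(x_{i'})\}^2\ge-C\delta^2 .$$
The middle term is thus at least $-C\delta^2\epsilon^k$. When $t=0$ there are no neighbours, and it is zero. $\square$

#### 8.2.2 Proof of Proposition 1

The functions $h_\epsilon/(V\epsilon^k)$ are uniformly bounded, by the bi-Lipschitz condition. A change of variables at the root shows that they converge almost surely to $GJ$, hence also in $L^2$. Likewise $Z_\epsilon(g^2)/(V\epsilon^k)\to\mathbb E[G^2J]$. The Monte Carlo variance is therefore asymptotic to $V\epsilon^k\mathbb E[G^2J]/N$.

Let $Y$ be the average of $f_\epsilon$ over a tooth with seed $v$, so that $\mathbb E[Y\mid v]=h_\epsilon(v)$. Conditioning twice gives
$$\operatorname{Var}\hat Z_N(g)=\frac{\mathbb E\operatorname{Var}(Y\mid v)+\mathbb E\operatorname{Var}(h_\epsilon\mid v')}{n}+\operatorname{Var}\Big[\frac1n\sum_i\mathbb E[h_\epsilon\mid v'=v_i']\Big].$$
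The last term is $o(\epsilon^{2k}/n)$. To see this, write $\mathbb E[h_\epsilon\mid v']/(V\epsilon^k)$ as the fixed function $\mathbb E[GJ\mid v']$ plus a remainder tending to zero in $L^2$, and apply (2) to each.

(a) With at most one accepted point, $\mathbb EY^2=Z_\epsilon(g^2)/M$. The first term then equals
$$\frac{Z_\epsilon(g^2)}N-\frac1n\mathbb E\big[\mathbb E[h_\epsilon\mid v']^2\big].$$
Dividing by the Monte Carlo variance gives the limit.

(b) The proof of Lemma 1(b) applies to $f_\epsilon(\cdot,v)$, because $S(\cdot,v)$ is bi-Lipschitz and no cell leaves the unit cube. It gives $\operatorname{Var}(Y\mid v)\le CK^{-k-1}\epsilon^{k-1}$. Hence $\mathcal R\le C/(K\epsilon)+o(1)$. $\square$

#### 8.2.3 Proof of Theorem 2

Put $A_0=2^{k+1}n_0$ and $H=\lfloor(A/A_0)^{1/(m+\kappa)}\rfloor$.

*Seeds.* Cut $[0,1]^m$ into $H^m$ cubes, and use an independent rescaled copy of the rule of Lemma 2 in each. This gives $n=n_0H^m$ seeds $v_i$, with coefficients $\alpha_i\in[1/(2n),2/n]$ that sum to one. By Lemma 1(c), each cube contributes a centred error of size at most $C\epsilon^kH^{-m-r}$. These errors are independent, so
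$$\operatorname{Var}\sum_i\alpha_ih_\epsilon(v_i)\le C\epsilon^{2k}H^{-m-2r}.$$

*Teeth.* We absorb the unequal coefficients into the meshes. Let $N'=N/2^k$ and $\delta_i=(\alpha_iN')^{-1/k}$. Then
$$(\epsilon/\delta_i)^k=\alpha_iA/2^k\ge H^\kappa,\qquad\text{so}\qquad\delta_i\le\epsilon H^{-2r/(k+1)}\le1 .$$
Give $v_i$ a stratified tooth on the grid $\delta_i\mathbb Z^k$, discarding points outside the unit cube. This tooth has at most $\lceil1/\delta_i\rceil^k\le\alpha_iN$ points, so the comb has at most $N$. Give every point the weight $1/N'$.

*Variance.* We have $\hat Z_N(g)=\sum_i\alpha_iY_i$, where $Y_i$ is $\delta_i^k$ times the sum of $f_\epsilon$ over tooth $i$. Given the seeds and their coefficients, the $Y_i$ are independent with means $h_\epsilon(v_i)$. This proves unbiasedness. By Lemma 1(b), their conditional variances are at most
$$C\delta_i^{k+1}\epsilon^{k-1}\le C\epsilon^{2k}H^{-2r}.$$
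Since $\sum_i\alpha_i^2\le2/n$, the total variance is at most $C\epsilon^{2k}H^{-m-2r}\le C\epsilon^{2k}A^{-\gamma}$. $\square$

#### 8.2.4 Proof of Theorem 3

Put $H=A^{1/(m+\kappa)}$, so that $1\le H\le1/\epsilon$. Let $\delta=\delta_0H^{-r}$, where $\delta_0$ is a small constant. Fix a smooth compactly supported function $\zeta:\mathbb R^k\to[0,1]$ equal to 1 on $\{|z|\le2\}$.

**Part (a).** Let $\nu=p\cdot(\mu-dx)$ on $[0,1]^s$. The error for the model $S$ is $\nu\{|S|\le\epsilon\}$. Define
$$\mathcal E=\sup_{S:\,(S,w)\in\mathcal C_r}\epsilon^{-2k}\,\mathbb E\big[\nu\{|S|\le\epsilon\}^2\big],\qquad P(\xi,\eta)=\mathbb E|\hat\nu(\xi,\eta)|^2,$$
where $\hat\nu(\xi,\eta)=\int e^{-2\pi \mathrm i(\xi\cdot u+\eta\cdot v)}d\nu$. For a large constant $C_1$, let
$$R=C_1H^{2r/(k+1)}/\epsilon,\qquad\mathcal B=[-R,R]^k\times[-H,H]^m,$$
so that $R^kH^m=C_1^kN$. We prove
$$c\le\int_{\mathcal B}P\le CH^{m+2r}\mathcal E.\tag{5}$$
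This suffices, because $H^{m+2r}=A^\gamma$.

*Step 1: the left inequality.* This is the Cassels–Montgomery argument (Montgomery, 1994). Let the atoms of $p\mu$ have masses $\omega_i'$, with total $W$. The function
$$\prod_i(1-|\xi_i|/R)_+\prod_j(1-|\eta_j|/H)_+$$
is at most $\mathbf 1_{\mathcal B}$, has integral $R^kH^m$, and has a nonnegative Fourier transform. Integrate $|\widehat{p\mu}|^2$ against it and keep only the diagonal terms. This gives
$$\int_{\mathcal B}|\widehat{p\mu}|^2\ge R^kH^m\sum_i\omega_i'^2\ge C_1^kW^2 .$$
If $W\ge1/2$, Plancherel's identity gives $\|\hat\nu\|_{L^2(\mathcal B)}\ge C_1^{k/2}/2-\|p\|_2\ge1$. If $W<1/2$, then $|\hat\nu|\ge1/4$ on a fixed neighbourhood of the origin. Either way $\int_{\mathcal B}|\hat\nu|^2\ge c$.

*Step 2: tilted tubes control large $\xi$.* Let $\chi_\rho$ be the indicator of the centred ball of radius $\rho$ in $\mathbb R^k$. Its transform is a Bessel function, $\hat\chi_1(\xi)=|\xi|^{-k/2}J_{k/2}(2\pi|\xi|)$, and
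$$\int_1^2|\hat\chi_1(\rho\xi)|^2d\rho\ge c(1+|\xi|)^{-k-1}.\tag{6}$$
For large $\xi$, this follows from $J_{k/2}(x)=\sqrt{2/(\pi x)}\cos\{x-(k+1)\pi/4\}+O(x^{-3/2})$. For bounded $\xi$, the left side is continuous and positive.

Fix $i\le k$ and $a\in\mathbb R^m$ with $|a|_\infty\le12\sqrt k$. The models
$$S=\{u+(a\cdot v)e_i-y\}/\rho,\qquad y\in\mathbb R^k,\quad\rho\in[1,2],$$
are admissible for $\Lambda$ large. As a function of $y$, the error vanishes outside a fixed bounded set, and its Fourier transform is $\hat\chi_{\rho\epsilon}(\xi)\hat\nu(\xi,\xi_ia)$. Apply Plancherel's identity in $y$, integrate over $\rho$ and use (6). We obtain
$$\int(1+\epsilon|\xi|)^{-k-1}P(\xi,\xi_ia)\,d\xi\le C\mathcal E.\tag{7}$$

Let $\Xi_0=1/(12\sqrt k\,\epsilon)$. For $\Xi\ge\Xi_0$, put $D=\{\xi:\Xi\le|\xi_i|=|\xi|_\infty\le2\Xi\}$. Since $H/\Xi\le12\sqrt k$, we may substitute $\eta=\xi_ia$ and use (7):
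$$\int_D\int_{|\eta|_\infty\le H}P\,d\eta\,d\xi\le(2\Xi)^m\int_{|a|_\infty\le H/\Xi}\int_DP(\xi,\xi_ia)\,d\xi\,da\le CH^m(\epsilon\Xi)^{k+1}\mathcal E .$$
Sum over $i$ and over $\Xi=2^j\Xi_0\le R$. The part of $\mathcal B$ where $|\xi|_\infty\ge\Xi_0$ thus contributes at most
$$CH^m(\epsilon R)^{k+1}\mathcal E\le CH^{m+2r}\mathcal E .$$

*Step 3: tubes of varying width control small $\xi$.* Fix $\eta$ with $|\eta|_\infty\le H$. For $y\in\mathbb R^k$ and $\tau\in[0,1]$, consider
$$S=(u-y)\big\{1+\delta\,\zeta(H(u-y))\cos2\pi(\tau-\eta\cdot v)\big\}.$$
The derivatives of order $j\ge1$ of $S-(u-y)$ are $O(\delta H^{j-1})$. For $j\le r+1$ this is $O(\delta_0)$, so these models are admissible.

Acceptance forces $|u-y|\le2\epsilon\le2/H$, where $\zeta(H(u-y))=1$. The acceptance region is therefore
$$|u-y|\le\varrho(\tau-\eta\cdot v),\qquad\varrho(\tau)=\frac{\epsilon}{1+\delta\cos2\pi\tau}.$$
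Take the Fourier transform of the error in $y$, and then its first Fourier coefficient in $\tau$. Since $\varrho$ is even, the result is $q(\xi)\hat\nu(\xi,\eta)$, where
$$q(\xi)=\int_0^1\hat\chi_{\varrho(\tau)}(\xi)\cos(2\pi\tau)\,d\tau .$$

If $|\xi|_\infty\le\Xi_0$ and $|z|\le2\epsilon$, then $\cos(2\pi\xi\cdot z)\ge1/2$. Pairing $\tau$ with $\tau+1/2$, we get for such $\xi$
$$-q(\xi)\ge\frac V2\int_{-1/4}^{1/4}\big\{\varrho(\tau+\tfrac12)^k-\varrho(\tau)^k\big\}\cos(2\pi\tau)\,d\tau\ge c\,\delta\epsilon^k .$$
Plancherel's identity in $y$ and Bessel's inequality in $\tau$ now give
$$\int_{|\xi|_\infty\le\Xi_0}P(\xi,\eta)\,d\xi\le C\delta^{-2}\mathcal E .$$
Integrating over $\eta$ bounds the rest of $\mathcal B$ by $CH^{m+2r}\mathcal E$. This proves (5).

**Part (b).** We hide random bumps between the design points, following Bakhvalov (1959) and, for boundaries, Korostelev and Tsybakov (1993). Here $\kappa=r$ and $A=H^{m+r}$.

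Put $H'=4\lceil H\rceil$, and cut $\{v_1\ge3/4\}$ into $H'^m/4$ cubes of side $1/H'$. Fix a nonzero smooth function $0\le\psi\le1$ supported inside the unit cube, and let $\psi_j$ be its copy rescaled to cube $j$. Draw $y$ uniformly in $[1/4,1/2]$, together with independent uniform signs $\tau_j$. Define
$$z=u-y-v_1/4,\qquad\Psi=\sum_j\tau_j\psi_j,\qquad S=z\{1+\delta\zeta(Hz)\Psi(v)\}.$$
Conditions 1 and 2 hold as in Step 3. Condition 3 holds for $\Lambda\ge12$, because $|S|\ge|z|/2$.

The acceptance region is $|z|\le\epsilon\rho(v)$, with $\rho=1/(1+\delta\Psi)$ and $|\rho-1|\le2\delta$. Hence $Z_\epsilon(1)\ge\epsilon$ and, for $\delta_0$ small,
$$\phi_\epsilon=y+\bar v/4,\qquad\bar v=\frac{\int v_1\rho}{\int\rho}\le\frac58 .$$

Call cube $j$ *hidden* if no design point has both $v$ in that cube and $||z|-\epsilon|\le2\delta\epsilon$. This depends only on the design and on $y$. The signs of hidden cubes affect no accept–reject decision. Averaging over $y$, the expected number of cubes that are not hidden is at most
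$$32\delta\epsilon N=32\delta_0H^m\le H'^m/8 .$$
So at least $H'^m/8$ cubes are hidden on average.

Changing $\tau_j$ from $1$ to $-1$ increases $\rho$ by a function $\Delta\ge2\delta\psi_j$ supported in cube $j$. Whatever the other signs, this increases $\bar v$ by
$$\frac{\int(v_1-\bar v)\Delta}{\int(\rho+\Delta)}\ge c\,\delta H^{-m}.$$

Now condition on the design, on $y$, on the signs that are not hidden, and on any auxiliary randomness in $T$. Then $T$ is constant. Each hidden sign has conditional covariance at most $-c\delta H^{-m}$ with $\phi_\epsilon$. By Bessel's inequality, the conditional variance of $\phi_\epsilon$ is at least $c\delta^2H^{-2m}$ times the number of hidden cubes.

The MSE, averaged over this family of models, is thus at least $c\delta^2H^{-m}\ge cA^{-\gamma}$. Some model in the family has at least this error. $\square$

#### 8.2.5 Proof of Corollary 1

Theorem 2, inequality (3) and Lemma 1(d) bound both mean squared errors by $C(A^{-\gamma}+\epsilon^4)$. At $\epsilon=N^{-\beta/4}$, both terms equal $N^{-\beta}$.

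For the lower bound, let $\mathcal D$ be the worst-case root mean squared error of a given procedure. Compare the models
$$S_0=u-u_0-v_1e_1/4,\qquad S_1=S_0\{1+av_1(|S_0|^2-\epsilon^2)\},$$
where $a>0$ is a small constant. Choose $u_0$ with $p(u_0)>0$ in the first setting, and $u_0=1/2$ in the second.

Both models are admissible. They have the same acceptance region, so the estimate has the same law under both. They also have the same roots, at which $1/|\det\partial_uS|$ equals $1$ and $(1-av_1\epsilon^2)^{-k}$ respectively. Their values of $Z_*(w)$ in the first setting, and of $\phi_*$ in the second, therefore differ by at least $c\epsilon^2$. Hence $\mathcal D\ge c\epsilon^2$. Three cases remain.

- If $1\le A\le\epsilon^{-(m+\kappa)}$, Theorem 3 and Lemma 1(d) give $\mathcal D\ge cA^{-\gamma/2}-C\epsilon^2$. (The models used for Theorem 3(b) have $Z_*(1)=\int\rho\ge1/2$.) Combining the two bounds, $\mathcal D^2\ge c(A^{-\gamma}+\epsilon^4)\ge cN^{-\beta}$.
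- If $A<1$, regard the design as having at most $\lceil\epsilon^{-k}\rceil$ points. The first case then gives $\mathcal D\ge c$.
- If $A>\epsilon^{-(m+\kappa)}$, then $\epsilon^4>N^{-4/(k+m+\kappa)}\ge N^{-\beta}$, because $\gamma(m+\kappa)=m+2r\ge4$. $\square$

#### 8.2.6 Proof of Proposition 2

Let $\nu=\mu-dx$ on $[0,1]^s$. By Plancherel's identity, the integrated squared error is $\int|\hat\chi_\epsilon(\xi)|^2|\hat\nu(B^\top\xi)|^2d\xi$. Averaging over $B$,
$$\mathbb E_B|\hat\nu(B^\top\xi)|^2=\iint e^{-2\pi^2|\xi|^2|x-x'|^2}d\nu(x)\,d\nu(x')\ge\frac1N-2(2\pi|\xi|^2)^{-s/2}.$$
Here we kept the diagonal of $\mu\otimes\mu$, and bounded the two cross terms by integrals over $\mathbb R^s$. The left side is also nonnegative. After rescaling $\xi$, the expected error is therefore at least
$$\frac{\epsilon^k}N\int|\hat\chi_1(\xi)|^2\big\{1-2N\epsilon^s(2\pi|\xi|^2)^{-s/2}\big\}_+\,d\xi .$$
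By dominated convergence, the integral tends to $\|\chi_1\|_2^2=V$.

For Monte Carlo, the variance is at most $Z_\epsilon(1)/N$, and $\int Z_\epsilon(1)\,dy=V\epsilon^k$. $\square$
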